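# Optimal Use of Double-Sided Value Bounds in Reinforcement Learning via Held-Out Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman residuals of any value estimate give double-sided bounds on the true value function. Adamczyk, Tiomkin and Kulkarni proposed evaluating these bounds on each minibatch and clipping the training targets to them. We ask which ways of using the bounds preserve convergence, and how much speed the best one can gain. Among continuous, symmetric, scale-free choices of a point between the bounds, only clipping-type choices preserve tabular convergence at every discount. Only the batch mean preserves on-policy linear convergence. Testing the bounds on held-out samples preserves both. With horizon $H$ and batch size $b$, a common correction to the targets can safely speed up the removal of a constant error by a factor $\Theta(\min\{H,\sqrt b\})$. The optimum over all corrections is $\Theta(\min\{H,b\})$, and a held-out rule attains it. A second held-out rule solves every realizable on-policy linear problem in $\widetilde O(1+H/b)$ steps, with constants depending on the chain and features. This dependence on $H$ and $b$ is optimal up to logarithms.

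## 1 Introduction

Value-based reinforcement learning (RL) becomes slow when the horizon $H=(1-\gamma)^{-1}$ is long. One cause is present even in the simplest environments. If every value is wrong by the same constant, a Bellman backup removes only a fraction $1/H$ of the error, however large the minibatch.

Adamczyk, Tiomkin and Kulkarni (2023) offer a remedy. They bound the optimal soft value function on both sides using the extreme Bellman residuals of the current estimate, and clip their targets accordingly. When the error is constant, the two bounds meet at the correct answer. With function approximation, they take the extremes over the current batch. Their convergence theorem concerns exact updates and valid bounds, so it does not cover this use.

Clipping is one of many possible responses to the bounds. An agent could instead move to their midpoint, follow the mean residual, or correct each sample differently. Which responses are safe, and how fast can a safe one be?

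We show that the answer turns on whether all targets receive the same correction. A common correction must give up one of the two classical convergence guarantees, and its safe speed-up grows only as $\sqrt b$. Both limitations disappear if one half of the batch tests the bounds and the other half acts on the result.

**Main contributions**

1. A classification of the points between the bounds that preserve tabular convergence, and of those that preserve on-policy linear convergence. The two classes are disjoint.
2. Held-out clipping, which preserves both guarantees at every discount.
3. The optimal speed-up over all residual-based rules, up to constants, and a convergence rate with nearly linear speed-up in the batch size.

As an application, we show that enforcing the bounds safely at a constant step size takes batches of size $\Theta(H)$.

## 2 Preliminaries

Consider a finite MDP with state-action pairs $x=(s,a)$ and discount $\gamma\in[1/2,1)$. Put $\lambda=\gamma/(1-\gamma)=H-1$. With prior policy $\pi_0$ and inverse temperature $\beta$, the soft Bellman operator is
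$$\mathcal BQ(x)=r(x)+\gamma\,\mathbb E_{s'}V(s'),\qquad V(s)=\beta^{-1}\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)}.$$
To evaluate a fixed policy $\pi$, use $V(s)=\mathbb E_{a\sim\pi}[Q-\beta^{-1}\log(\pi/\pi_0)]$ instead. In either case, let $Q^*$ be the fixed point and $\Delta=\mathcal BQ-Q$ the residual. The double-sided bounds are
$$\mathcal BQ+\lambda\min\Delta\ \le\ Q^*\ \le\ \mathcal BQ+\lambda\max\Delta .$$
The *batch bounds* take these extremes over the residuals $\Delta_1,\dots,\Delta_b$ of a batch $x_1,\dots,x_b$.

A **rule** maps these residuals to corrections $C_1,\dots,C_b$ and uses the targets $\mathcal BQ(x_i)+C_i$. It may depend on $\gamma$ and $b$. The parameter update is
$$\theta^+=\theta+\frac\alpha b\sum_{i=1}^b(\Delta_i+C_i)\nabla Q_\theta(x_i).\tag{1}$$
Ordinary temporal-difference (TD) learning has $C_i=0$. A **shift rule** has $C_1=\dots=C_b$.

An **on-policy problem** is the evaluation of a policy whose chain $P$ on pairs is irreducible, with stationary law $\mu$. Here $Q_\theta=\phi^\top\theta$, the features are linearly independent, and $\|\phi(x)\|\le1$. All samples are drawn independently from $\mu$. The TD fixed point $\theta^*$ solves $\mathbb E_\mu[\phi\Delta]=0$. The problem is *realizable* if $Q_{\theta^*}=Q^*$.

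Ordinary TD learning has the following two properties (Tsitsiklis 1994; Tsitsiklis and Van Roy 1997).

- **Tabular guarantee.** In every MDP, the updates $Q(x_i)\leftarrow Q(x_i)+\alpha_k(x_i)(\Delta_i+C_i)$ converge to $Q^*$. The batches may be any sequence of $b$-tuples of distinct pairs. The step sizes are nonnegative, tend to zero, and have infinite sum over the visits to each pair.
- **Linear guarantee.** On every realizable on-policy problem, (1) converges almost surely to $\theta^*$ for positive step sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

For a constant step size $\alpha\in(0,1]$, call a rule **non-expansive** if
$$\mathbb E\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2$$
for every $\theta$ on every realizable on-policy problem. Ordinary TD is non-expansive. Inequalities of this form underlie its finite-time analysis (Bhandari, Russo and Singal 2018).

## 3 Prior Work

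We compare earlier work on three points: i) whether it allows minibatches and function approximation, ii) how it treats constant errors, and iii) whether it identifies the limits of a whole class of rules.

In un-regularized dynamic programming, the bounds go back to MacQueen (1966) and Porteus (1971). Porteus and Totten (1978) and Bertsekas and Castañon (1989) use residual-based extrapolation to accelerate exact iterations.

The closest work is Adamczyk, Tiomkin and Kulkarni (2023), together with its sequel (Adamczyk et al. 2024). The sequel certifies batch extremes for Lipschitz problems, using a batch exponential in the dimension of the state-action space. Our guarantees do not require the batch bounds to be valid.

Other methods treat the constant component separately. They include relative Q-learning (Devraj and Meyn 2022), mean-adjusted TD (Liu and Olshevsky 2021), reward centering (Naik et al. 2024), and relative TD with linear features (Sakha, Kamalapurkar and Meyn 2026). These methods modify the fixed-point equation or estimate the mean apart. Antrobius and Zhang (2026) show that the related differential TD method can diverge without local clocks. Li, Lan and Pananjady (2023) prove an iteration lower bound of order $H$ for a class of methods, in the worst case over chains. Our faster rate accordingly has chain-dependent constants.

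Several of our ingredients are classical. The characterization of the mean uses ideas from the theory of unbiased symmetric statistics (Halmos 1946; Hoeffding 1977). Kesten (1958) adapted step sizes using signs. Sample splitting removes bias in double Q-learning (van Hasselt 2010). Alternating short and long steps is a known way to exploit separated time scales (Gear and Kevrekidis 2003). We also use median-of-means-style amplification and Le Cam's two-point method.

To our knowledge, the classification, the separation between $\sqrt b$ and $b$, and the non-expansive accelerated method below are new.

## 4 Results

All proofs are in the Appendix. We begin with rules that choose one point between the batch bounds.

A **selection** is a continuous, symmetric function $W:\mathbb R^b\to\mathbb R$ such that $\min d\le W(d)\le\max d$ and $W(td)=tW(d)$ for $t>0$. It defines the shift rule $C_i=\lambda W(\Delta_1,\dots,\Delta_b)$. Hard clipping selects the point of $[\min d,\max d]$ nearest zero. The mean, median, midpoint and both endpoints are also selections.

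**Theorem 4.1 (Classification).** *Let $b\ge2$ and let $W$ be a selection.*

*(a) It has the tabular guarantee for every $\gamma$ if and only if $W(d)=0$ whenever $\min d<0<\max d$.*

*(b) It has the linear guarantee for every $\gamma$ if and only if $W$ is the mean.*

*If either condition fails, there is a divergent example for every $\gamma$ sufficiently close to one. No selection satisfies both conditions.*

Condition (a) is the defining property of clipping: a target strictly inside the bounds is left alone. The counterexample for (a) uses the whole table as its batch, so other selections fail even when the bounds are exact.

### Held-Out Clipping

The ordinary target violates the batch bounds exactly when the residuals are all positive or all negative. We use evidence of this event from one half of the batch to lengthen the step on the other half.

**Definition.** Split the batch into halves of size $h=b/2$. Given a gate $w:\mathbb R^h\to[0,1]$ and a strength $\Lambda\in[0,\lambda]$, *held-out clipping* sets
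$$C_i=\Lambda\,\Delta_i\cdot w(\text{residuals of the half not containing }i).$$

We use two gates. Both equal one on a half that violates its bounds.

**(1) Count gate.** Let $N_+$ and $N_-$ count the positive and negative residuals. Set
$$w=\frac1{1+\min\{N_+,N_-\}},\qquad \Lambda=\min\{\lambda,h\}.$$

**(2) Threshold gate.** Fix $\kappa\in(0,1]$. Let $J=\lceil2\log_2H\rceil$ and $h=Jn$, and divide the half into $J$ groups of size $n$. A group *passes* if $(\sum\Delta_j)^2\ge\kappa(\sum|\Delta_j|)^2$. Set
$$w=\mathbf 1\{\text{all groups pass}\},\qquad\Lambda=\kappa\min\{\lambda,n\}.$$
For $\kappa=1$, passing means that the group has no sign change. Smaller $\kappa$ relaxes this test.

Write $\bar w=\mathbb E[w\mid\theta]$.

**Theorem 4.2.** *Every held-out rule has both guarantees. It also converges almost surely to $\theta^*$ on non-realizable on-policy problems, under the same step-size conditions. For any differentiable approximator and any i.i.d. sampling law, its expected update is $1+\Lambda\bar w$ times the unclipped expected update.*

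The last statement includes soft Q-learning with a neural network. Held-out clipping changes the speed of the mean dynamics while leaving their direction and equilibria intact.

Long steps also add variance. The gates are designed to open only when the expected progress pays for it. For $y=\theta-\theta^*$ and $v=\phi^\top y$, define
$$\mathcal E(y)=\mathbb E_\mu[v(v-\gamma Pv)]\ge0.$$

**Theorem 4.3.** *Use either gate with $\alpha\le1/200$. On every realizable on-policy problem,*
$$\mathbb E\|y^+\|^2\le\|y\|^2-\alpha(1+\Lambda\bar w)\,\mathcal E(y).\tag{2}$$

This holds regardless of the number of states, the mixing time, or the choice of $\kappa$.

### The Optimal Speed-Up

Define the **gain** of a rule with step size $\alpha$ as
$$g=\sup_{t\ne0}\ \frac{\alpha}{bt}\sum_{i=1}^b\bigl(t+C_i(t,\dots,t)\bigr).$$
On a one-state problem, a step removes at most a fraction $g/H$ of the error. Ordinary TD has gain $\alpha\le1$.

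**Theorem 4.4 (Optimal gain).** *Let $b$ be even. Let $g^*$ be the supremum of the gain over non-expansive rules, and $g^*_{\rm shift}$ the supremum over non-expansive shift rules. Then*
$$\tfrac1{400}\min\{H,b\}\le g^*\le8\min\{H,b\},$$
$$\tfrac1{200}\min\{H,\sqrt b\}\le g^*_{\rm shift}\le20\min\{H,\sqrt b\}.$$

No continuity, symmetry or homogeneity is assumed here.

A large gain does not by itself give fast convergence, because a long step can disturb the non-constant part of the estimate. Our main result shows that the threshold gate recovers from this disturbance quickly enough.

It uses two constants that depend only on the chain and the features. If the features span the constant functions, let $\mathbf e$ be the unit vector with $\phi^\top\mathbf e\equiv\chi>0$. Otherwise set $\mathbf e=0$ and $\chi=1$. Let $\nu$ be the largest number in $(0,1]$ such that
$$\mathbb E_\mu[f(f-Pf)]\ge\nu\|u\|^2\qquad\text{for all }u\perp\mathbf e,\quad f=\phi^\top u.$$
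Such a number exists because, by irreducibility, the left side vanishes only for constant $f$.

**Theorem 4.5 (Speed-up in the batch size).** *Consider any realizable on-policy problem. Use the threshold gate with $\alpha=1/200$, $\kappa\le10^{-5}\nu$ and $n\ge J/\kappa$. Then*
$$\mathbb E\|y_k\|^2\le2e^{-\rho k}\|y_0\|^2,\qquad
\rho=\frac{\alpha\Lambda\chi^2}{64HL},\qquad
L=\Bigl\lceil\frac4{\alpha\nu}\log\frac H\chi\Bigr\rceil .$$
*Reducing the mean squared error to a fraction $\varepsilon$ of its initial value therefore takes*
$$O\!\left(\frac{\log(H/\chi)}{\kappa\nu\chi^2}\Bigl(1+\frac{H\log H}{b}\Bigr)\log\frac2\varepsilon\right)\ \text{steps}.$$

The rule does not need to know $\mathbf e$, and the features need not be centered. The factor $H/b$ is necessary even for rules with memory.

**Theorem 4.6.** *Let the corrections depend on all past residuals and on private randomness. Suppose that $\mathbb E\|y_T\|^2\le\|y_0\|^2$ for every realizable on-policy problem and every initial point. Then, on the zero-reward one-state problem with $\phi=1/\sqrt2$,*
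$$\bigl(\mathbb E\|y_T\|^2\bigr)^{1/2}\ge\Bigl(1-\frac{4bT}H\Bigr)\|y_0\|.$$

### Extension to Un-Regularized RL

The tabular argument uses only that $\mathcal B$ is a $\gamma$-contraction in the supremum norm. In policy evaluation, the entropy term only changes the reward. All results therefore hold for $\beta=\infty$, with $\Delta=\mathcal BQ-Q$. Our counterexamples have one action per state, so they apply at every temperature.

## 5 Applications

### The Batch Size Needed to Enforce the Bounds

Say that a rule *enforces the bounds* if all of its targets always lie within the batch bounds.

**Corollary 5.1.** *At step size $1/200$, the smallest even batch size admitting a non-expansive rule that enforces the bounds is $\Theta(H)$. Among shift rules it is $\Theta(H^2)$.*

### Acceleration Without Knowledge of the Chain

Theorem 4.3 holds for every $\kappa$, so the threshold can be chosen from the horizon alone.

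**Corollary 5.2.** *For $H\ge3$, take $\alpha=1/200$, $\kappa=1/\log H$ and $n=\lceil H\rceil$, so that $b=\Theta(H\log H)$. This rule is non-expansive. For any fixed chain and features, and all sufficiently large $H$, it reduces the mean squared error of every realizable problem to a fraction $\varepsilon$ in $O(\log^2H\,\log(2/\varepsilon))$ steps.*

*With the same batch size, halving the error on a one-state problem takes $\Omega(H)$ steps for ordinary TD, and $\Omega(\sqrt{H/\log H})$ steps for every non-expansive shift rule.*

## 6 Discussion

A bound violation can be used to choose a common displacement of the targets or to choose the length of an independent step. The second use preserves more guarantees and extracts quadratically more speed from a batch.

The results have limits. The finite-time statements assume on-policy sampling, realizability and exact residuals. A single transition supplies an exact residual when the dynamics are deterministic. The lower bounds concern residual-based updates that do not increase the mean squared parameter error, so they do not constrain model-based or least-squares methods. We have not optimized constants or run experiments, and we do not model target networks.

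Open directions include (i) removing the logarithms in Theorem 4.5, (ii) finding the optimal rate with noisy residuals, and (iii) obtaining a comparable speed-up for off-policy control.

## Technical Appendix

### Proofs

Each proof is preceded by a short restatement. We first record three standard tools.

For an error vector $y$, write
$$v=\phi^\top y,\qquad\delta=\gamma Pv-v,\qquad m=\mathbb E\delta,\qquad\sigma^2=\mathbb E\delta^2.$$
Then $\mathcal E=-\mathbb E[v\delta]$, and $\Delta=\delta$ on realizable problems. Except in $\bar w$, a bar denotes a sample average. We write (1) as $\theta^+=\theta+\alpha F$.

**Lemma A.** *We have $m=-\mathbb Ev/H$, $\sigma^2\le2\mathcal E$, and*
$$\mathcal E=\mathbb Ev^2/H+\gamma\,\mathbb E[v(v-Pv)]\ge\mathbb Ev^2/H\ge Hm^2.$$

*Proof.* Stationarity and Jensen's inequality give $\mathbb EPv=\mathbb Ev$ and $\mathbb E(Pv)^2\le\mathbb Ev^2$. Hence $\mathbb E[v(v-Pv)]\ge0$ and $\sigma^2\le2\mathbb Ev^2-2\gamma\mathbb E[vPv]$. The remaining claims follow by expansion. ∎

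**Lemma B.** *A rule with $C_i\Delta_i\ge0$ and $|C_i|\le\lambda\max_j|\Delta_j|$ has the tabular guarantee.*

*Proof.* Start at a time after which all step sizes are at most $1/(4H^2)$. Put $\xi=Q-Q^*$ and suppose $\|\xi\|_\infty\le R$. Then $\|\mathcal BQ-Q^*\|_\infty\le\gamma R$ and $|\Delta_i+C_i|\le2HR$. Each update thus moves a coordinate by at most $R/(2H)$.

Let $R'=\gamma R+R/(2H)=(1-\frac1{2H})R$. A coordinate with $\xi(x)\le\gamma R$ is at most $R'$ after its update. A coordinate with $\xi(x)>\gamma R$ has negative residual and decreases by at least $\alpha_k(x)(\xi(x)-\gamma R)$. While $\xi(x)>R'$, this is at least $\alpha_k(x)R/(2H)$.

The same statements hold for $-\xi$. So $\|\xi\|_\infty\le R$ persists, and after finitely many steps $\|\xi\|_\infty\le R'$ holds permanently. Repeating the argument proves convergence. ∎

**Lemma C.** *On an on-policy problem, suppose that $\mathbb E\langle y,F\rangle\le-\mathcal E(y)$ and $\|F\|\le K(1+\|y\|)$. If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $y_k\to0$ almost surely.*

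*Proof.* We have
$$\mathbb E[\|y_{k+1}\|^2\mid y_k]\le(1+2K^2\alpha_k^2)\|y_k\|^2+2K^2\alpha_k^2-2\alpha_k\mathcal E(y_k).$$
By the almost-supermartingale theorem of Robbins and Siegmund (1971), $\|y_k\|^2$ converges and $\sum\alpha_k\mathcal E(y_k)<\infty$ almost surely. The form $\mathcal E$ is positive definite by Lemma A, so the limit is zero. ∎

### Classification of Selections

**Theorem 4.1(a).** *A selection has the tabular guarantee for all $\gamma$ exactly when it vanishes on batches containing both signs.*

*Proof.* If $W$ vanishes on such batches, then $W(d)d_i\ge0$ for all $d$ and $i$. Lemma B applies.

Conversely, suppose $d_1<0<d_2$ and $W(d)\ne0$. Put $K=2\|d\|_\infty$ and $c=2K\operatorname{sgn}W(d)$. Define
$$\xi_1=c+K,\qquad \xi_2=c-K,\qquad \xi_j=c\quad(j>2).$$
Each $\xi_j$ has the sign of $W(d)$, and each $\xi_j+d_j$ lies strictly between $\xi_2$ and $\xi_1$. For $\gamma$ near one, so does $(\xi_j+d_j)/\gamma$. There is therefore a stochastic matrix $P$ on $b$ states with $\gamma P\xi-\xi=d$.

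Take one action and zero rewards, so that $Q^*=0$, and use all states in every batch. For $\gamma$ near one, the step sizes
$$\alpha_k(j)=\frac{\xi_j}{k\,(d_j+\lambda W(d))}$$
are positive and admissible. Starting from $Q_1=\xi$, homogeneity gives $Q_k=k\xi$, which diverges. ∎

**Theorem 4.1(b).** *Only the mean has the linear guarantee for all $\gamma$.*

*Proof.* For the mean, independence and Lemma A give
$$\mathbb E[\bar v\bar\delta]=-\mathcal E/b-(1-1/b)Hm^2\le-Hm^2.\tag{3}$$
Lemma C then applies. Now let $W$ be any other selection.

*Step 1: a list on which $W$ is biased.* For a finite list $D$ of reals, let $\mathbb E_DW$ be the expectation of $W$ under $b$ independent uniform draws from $D$. We claim that $\mathbb E_DW\ne0$ for some list with sum zero.

Suppose not, and take any list $D$ with mean $t$. Repeat it to obtain a list of length $N$, and append the entry $-Nt$. The new list has sum zero. Separating the batches that contain the appended entry zero times, once, or more often gives
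$$0=\Bigl(\frac N{N+1}\Bigr)^b\mathbb E_DW+\frac b{N+1}\Bigl(\frac N{N+1}\Bigr)^{b-1}\mathbb E_DW(-Nt,D_2,\dots,D_b)+O(1/N).$$
Let $N\to\infty$. Homogeneity and continuity yield $\mathbb E_DW=-bW(-t,0,\dots,0)$. The one-entry list $(t)$ shows that the right side equals $t$.

Thus $W-\text{mean}$ has expectation zero on every list. Fix $d\in\mathbb R^b$ and give its entries rational probabilities $q_1,\dots,q_b$. The expectation is a homogeneous polynomial in $q$ that vanishes at all rational points of the simplex, and hence vanishes identically. Its coefficient of $q_1\cdots q_b$ is $b!\,(W(d)-\bar d)$. So $W$ is the mean, a contradiction.

*Step 2: a divergent cycle.* Take a zero-sum list $D=(d_j)$ with $\mathbb E_DW\ne0$. By continuity, there is a small $\epsilon$ of the same sign with $\epsilon\,\mathbb E_{D-\epsilon}W>0$.

Form a deterministic, zero-reward cycle with one state for each entry. Choose $\xi$ with $\xi_{j+1}-\xi_j=d_j$, and put $v=\xi+H\epsilon$. Its residual is $\delta_j=d_j-\epsilon-\xi_{j+1}/H$. Therefore
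$$H^{-2}\,\mathbb E\bigl[\overline{v\delta}+\lambda\bar v\,W(\delta)\bigr]\longrightarrow\epsilon\,\mathbb E_{D-\epsilon}W>0\qquad(H\to\infty).$$

Fix any sufficiently large $H$ and use the single feature $v/\|v\|_\infty$. For positive $\theta_k$, the update is $\theta_{k+1}=\theta_k(1+\alpha_kZ_k)$, where the $Z_k$ are bounded and i.i.d. with positive mean. Take $\theta_1>0$ and $\alpha_k=\alpha_1/k$, with $\alpha_1|Z_k|\le1/2$. The series $\sum\alpha_k(Z_k-\mathbb EZ_k)$ converges almost surely, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence $\theta_k\to\infty$ almost surely.

Finally, the mean does not vanish at $(2,-1,0,\dots,0)$, so no selection satisfies both conditions. ∎

### Stability of Held-Out Clipping

**Theorem 4.2.** *Held-out clipping multiplies the expected update by $1+\Lambda\bar w$ and retains both guarantees.*

*Proof.* For half $j\in\{1,2\}$, let $F_j$ be the average of $\Delta\nabla Q_\theta$, and let $\omega_j=1+\Lambda w$ be computed from that half. Then
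$$F=\tfrac12(\omega_2F_1+\omega_1F_2).\tag{4}$$
The halves are independent, so $\mathbb EF=(1+\Lambda\bar w)\mathbb EF_1$. On any on-policy problem, realizable or not, $\langle y,\mathbb EF_1\rangle=-\mathcal E$. Lemma C gives convergence to $\theta^*$, and Lemma B gives the tabular guarantee. ∎

**Theorem 4.3.** *Both gates satisfy (2) for $\alpha\le1/200$.*

*Proof.* Put $\Gamma=\mathbb E\|F_1\|^2$. Since $\|\phi\|\le1$,
$$\Gamma\le\sigma^2\le2\mathcal E,\qquad\Gamma\le(\mathbb E|\delta|)^2+2\mathcal E/h.\tag{5}$$
We will show that each gate satisfies
$$\Lambda^2\,\mathbb E[w^2]\,\Gamma\le(2+68\Lambda\bar w)\mathcal E.\tag{6}$$
Given (6), convexity and independence in (4) imply
$$\mathbb E\|F\|^2\le(2+2\Lambda^2\mathbb E[w^2])\Gamma\le136(1+\Lambda\bar w)\mathcal E.$$
Since $\mathbb E\langle y,F\rangle=-(1+\Lambda\bar w)\mathcal E$, expanding $\|y+\alpha F\|^2$ proves (2).

*Count gate.* Let $q=\min\{\Pr(\delta>0),\Pr(\delta<0)\}$. We have $\mathbb E|\delta|=m+2\mathbb E\delta_-=-m+2\mathbb E\delta_+$. Cauchy–Schwarz therefore gives $\mathbb E|\delta|\le|m|+2\sigma\sqrt q$. By (5) and Lemma A,
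$$\Gamma\le(2/H+16q+2/h)\mathcal E.$$
Let $N\sim\mathrm{Bin}(h,q)$ and $N'\sim\mathrm{Bin}(h+1,q)$. One of $N_\pm$ has the law of $N$, and the other stochastically dominates it. Thus
$$\bar w\ge\mathbb E(1+N)^{-1},\qquad\mathbb E[w^2]\le2\,\mathbb E(1+N)^{-2}.$$
The identity $\binom hj/(j+1)=\binom{h+1}{j+1}/(h+1)$ gives
$$q\,\mathbb E\frac1{(1+N)^2}=\frac1{h+1}\,\mathbb E\Bigl[\frac1{N'};\,N'\ge1\Bigr]\le\frac2h\,\mathbb E\frac1{1+N}.$$
Hence $q\,\mathbb E[w^2]\le4\bar w/h$. Using also $\mathbb E[w^2]\le\bar w$ and $\Lambda\le\min\{H,h\}$, we obtain $\Lambda\mathbb E[w^2]\Gamma\le68\bar w\mathcal E$. This proves (6).

*Threshold gate.* If a group passes with probability at most $1/2$, then $\Lambda^2\mathbb E[w^2]\le H^22^{-J}\le1$, and (6) follows from (5).

Suppose it passes with probability greater than $1/2$. By Chebyshev's inequality, with probability at least $1/2$ both group averages $\bar\delta$ and $\overline{|\delta|}$ lie within $2\sigma/\sqrt n$ of their means. Some outcome therefore has this property and also passes. For that outcome $\sqrt\kappa\,\overline{|\delta|}\le|\bar\delta|$, which implies
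$$\sqrt\kappa\,\mathbb E|\delta|\le|m|+4\sigma/\sqrt n.$$
By (5) and Lemma A, $\kappa\Gamma\le(2/H+66/n)\mathcal E$. Thus $\Lambda\Gamma\le68\mathcal E$, and (6) follows because $w^2=w$. ∎

### Limits on Acceleration

The next two proofs share one example. It has states $x\in\{0,1\}$, one action and zero rewards. From either state, the next state is $1$ with probability $q$. The features are $\phi(x)=(1,x)/\sqrt2$.

Write $\theta=\sqrt2(z,M)$, so that $Q(x)=z+Mx$, and put $\Psi_i=\alpha(\Delta_i+C_i)$. Then
$$\Delta(x)=\gamma qM-\frac zH-Mx,\qquad z^+=z+\tfrac12\bar\Psi,\qquad M^+=M+\tfrac12\overline{x\Psi}.\tag{7}$$
Given $t\ne0$, we start from $z=0$ and $M=t/(\gamma q)$.

**Theorem 4.6.** *In $T$ steps, a rule that never increases the mean squared error removes at most a fraction $4bT/H$ of the root-mean-square error on the one-state problem.*

*Proof.* Start the one-state problem at $Q=-Ht$, and let $\zeta_k$ be the total change in $Q$ after $k$ steps. Every residual is then $t-\zeta_k/H$, and $\zeta_{k+1}=\zeta_k+\bar\Psi/2$.

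Run the two-state example with $q=1/(2bT)$ and the same private randomness. With probability at least $1/2$, independently of that randomness, state $1$ is never sampled. On this event, (7) shows inductively that the rule sees the same residuals in both problems. Hence $z_T=\zeta_T$ and $M$ is unchanged.

The hypothesis now gives $\frac12(\mathbb E\zeta_T^2+M^2)\le M^2$. Therefore
$$(\mathbb E\zeta_T^2)^{1/2}\le|M|\le4bT|t|.\tag{8}$$
The triangle inequality applied to $-Ht+\zeta_T$ completes the proof. ∎

**Theorem 4.4.** *The optimal gains have orders $\min\{H,b\}$ and $\min\{H,\sqrt b\}$, with the stated constants.*

*Proof.* Non-expansiveness on the one-state problem with $\phi=1$ gives $g\le2H$. Equation (8) with $T=1$ gives $g\le8b$. By Theorem 4.3, the count gate at $\alpha=1/200$ is non-expansive. Its gain is $\alpha(1+\Lambda)\ge\min\{H,b\}/400$.

For a shift rule, use (7) with $q=1/(2b)$. Every sample of state $1$ has $\Psi_i=\bar\Psi-\alpha M(1-\bar x)$. Since $\alpha\le1$ and $0\le\bar x\le1$,
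$$(z^+)^2+(M^+)^2-M^2\ \ge\ \tfrac14\bar\Psi^2+M\bar x\bar\Psi-M^2\bar x\ \ge\ \tfrac18\bar\Psi^2-3M^2\bar x .$$
Non-expansiveness forces $\mathbb E\bar\Psi^2\le24qM^2\le192\,bt^2$. The residuals equal $(t,\dots,t)$ with probability at least $1/2$, so $g\le\sqrt{384b}\le20\sqrt b$.

For the matching shift rule, take $C_i=\Lambda\bar\Delta$ with $\Lambda=\min\{\lambda,\sqrt b\}$. By (3) and Lemma A,
$$\mathbb E\langle y,F\rangle\le-(\mathcal E+\Lambda Hm^2),$$
$$\mathbb E\|F\|^2\le2\sigma^2+2\Lambda^2(m^2+\sigma^2/b)\le8(\mathcal E+\Lambda Hm^2).$$
At $\alpha=1/200$, this rule is non-expansive and has gain at least $\min\{H,\sqrt b\}/200$. ∎

### Convergence Rate

**Theorem 4.5.** *Under the stated conditions, the threshold gate gives $\mathbb E\|y_k\|^2\le2e^{-\rho k}\|y_0\|^2$.*

*Proof.* We show that for every $y_0$ there is a $j\in\{1,2L\}$ with
$$\mathbb E\|y_j\|^2\le(1-\rho j)\|y_0\|^2.\tag{9}$$
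This implies $\mathbb E\|y_k\|^2\le e^{-\rho(k-2L)}\|y_0\|^2$. Indeed, (2) covers $k\le2L$, and larger $k$ follow by induction using (9) and the Markov property. Since $e^{2\rho L}\le2$, the theorem follows.

By homogeneity, assume $\|y_0\|=1$. Write $y=z\mathbf e+u$ with $u\perp\mathbf e$, taking $z=0$ if $\mathbf e=0$. Put $f=\phi^\top u$, so that $v=\chi z+f$ and $|\mathbb Ef|\le\|u\|$. Lemma A gives
$$\mathcal E(y)\ge\frac{(\chi z+\mathbb Ef)^2}H+\frac\nu2\|u\|^2\ge\min\Bigl\{\frac1H,\frac\nu2\Bigr\}\frac{\chi^2z^2}2.\tag{10}$$
Note that $\alpha\nu L\ge4\log2$, so $\nu L\ge500$.

If $\|u_0\|^2\ge1/2$, then $\mathcal E(y_0)\ge\nu/4$. If $z_0^2\ge1/2$ and $H\le L$, then $\mathcal E(y_0)\ge\chi^2/(4L)$. In both cases, (2) proves (9) with $j=1$.

Assume from now on that $z_0^2\ge1/2$ and $H>L$. Steps 1–3 concern ordinary TD run on the same batches. By Lemma A, that run satisfies
$$\mathbb E\|y_k\|^2\le1,\qquad\alpha\sum_k\mathbb E\,\mathcal E(y_k)\le1.$$

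*Step 1: the constant component persists.* We have
$$z_k-z_0=\alpha\chi\sum_{j<k}m_j+\alpha\chi\sum_{j<k}(\bar\delta_j-m_j).$$
Since $|m_j|\le\|y_j\|/H$, the largest absolute value of the first term over $k\le2L$ has expectation at most $2\alpha$. It exceeds $0.1$ with probability at most $0.1$.

The second term is a martingale with second moment at most $2\alpha/b$. By the maximal inequality, its absolute value ever exceeds $0.1$ with probability at most $1/b\le0.01$. Hence, with probability at least $0.89$, we have $|z_k|\ge1/2$ for all $k\le2L$.

*Step 2: the other components become small.* Put $\eta=\chi/H$. Then $\delta=-\eta z+(\gamma Pf-f)$, so
$$\mathbb E[f\delta]\le-\mathcal E(u)+\eta|z|\|u\|,\qquad\sigma^2\le4\mathcal E(u)+2\eta^2z^2.\tag{11}$$
Also $\mathcal E(u)\ge\nu\|u\|^2/2$, which implies $2\eta|z|\|u\|\le\mathcal E(u)/2+4\eta^2z^2/\nu$. Expanding the update of $u$ and using $\mathbb Ez_k^2\le1$ gives
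$$\mathbb E\|u_{k+1}\|^2\le\mathbb E\|u_k\|^2-\alpha\,\mathbb E\,\mathcal E(u_k)+5\alpha\eta^2/\nu.\tag{12}$$
Iterating (12),
$$\mathbb E\|u_L\|^2\le e^{-\alpha\nu L/2}+10\eta^2/\nu^2\le11\eta^2/\nu^2.$$
Now sum (12) over $L\le k<2L$. Some deterministic $k_*$ in this range satisfies
$$\mathbb E\,\mathcal E(u_{k_*})\le\Bigl(\frac{11}{\alpha\nu L}+5\Bigr)\frac{\eta^2}\nu\le\frac{9\eta^2}\nu.$$

Let $G$ be the event that $\mathcal E(u_{k_*})\le90\eta^2/\nu$ and $|z_k|\ge1/2$ for all $k\le k_*$. By Step 1 and Markov's inequality, $\Pr(G)\ge0.79$. This event is determined before batch $k_*$ is drawn.

*Step 3: the test is then likely to pass.* On $G$, at time $k_*$,
$$\|u\|\le\frac{\sqrt{180}\,\chi}{\nu H}\le\frac\chi4.$$
Thus $|m|=|\chi z+\mathbb Ef|/H\ge\eta|z|/2\ge\eta/4$. Equation (11) gives $\sigma^2\le6000\,m^2/\nu$.

A group passes whenever $|\bar\delta|\ge|m|/2$ and $\overline{|\delta|}\le2\sigma$, because $m^2/(16\sigma^2)\ge\nu/96000\ge\kappa$. By Chebyshev's inequality, it fails with probability at most
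$$\frac{4\sigma^2}{nm^2}+\frac1n\le\frac{30000}{\nu n}\le\frac{0.3}J.$$
Conditionally on $G$, a given half therefore opens its gate with probability at least $0.7$.

*Step 4: openings give progress.* Let $\tau$ be the first step at which either gate opens when evaluated along the ordinary TD run. The held-out run has the same iterates $y_0,\dots,y_\tau$. Steps 1–3 show that
$$\Pr(\tau<2L,\ |z_\tau|\ge1/2)\ge0.79\cdot0.7>1/2.$$
Let $A_k=\{\tau\ge k,\ |z_k|\ge1/2\}$, which is determined before batch $k$. On $A_k$, the conditional probability that $\tau=k$ is at most $2\bar w_k$. Hence
$$\sum_{k<2L}\mathbb E[\mathbf 1_{A_k}\bar w_k]\ge1/4.$$
On $A_k$, (10) gives $\mathcal E(y_k)\ge\chi^2/(8H)$. Summing (2) along the held-out run yields
$$\mathbb E\|y_{2L}\|^2\le1-\frac{\alpha\Lambda\chi^2}{32H}=1-2L\rho.$$
This is (9) with $j=2L$. ∎

### Proofs of the Applications

**Corollary 5.1.** *Enforcing the bounds takes batch size $\Theta(H)$ in general and $\Theta(H^2)$ for shift rules.*

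*Proof.* When all residuals equal $t$, the two bounds coincide and force $C_i=\lambda t$. An enforcing rule therefore has gain $\alpha H$, and Theorem 4.4 gives both lower bounds.

For $b\ge2\lambda$, the count gate has $\Lambda=\lambda$. If the batch has no sign change, then $C_i=\lambda\Delta_i$ respects the bounds. Otherwise the interval $[\min_j\Delta_j,\max_j\Delta_j]$ contains both $0$ and $\Delta_i$, and hence contains $w\Delta_i$. So this rule enforces the bounds.

For $b\ge\lambda^2$, the shift rule in the proof of Theorem 4.4 is $C_i=\lambda\bar\Delta$, which also enforces them. ∎

**Corollary 5.2.** *With $\kappa=1/\log H$ and $n=\lceil H\rceil$, $O(\log^2H\log(2/\varepsilon))$ steps suffice, while TD and shift rules need polynomially many in $H$.*

*Proof.* Non-expansiveness is Theorem 4.3. For fixed $\nu$ and $\chi$, the hypotheses of Theorem 4.5 hold for large $H$, and $1/\rho=O(\log^2H)$. On a one-state problem, each step leaves at least a fraction $1-g/H$ of the error. We have $g\le1$ for ordinary TD and $g\le20\sqrt b$ for non-expansive shift rules. ∎
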